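# Randomization Exponentially Extends Narrow-Lane Tracking of Slightly Infeasible Paths for Uncertain Dubins Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a vehicle with uncertain Dubins dynamics can follow a path that turns slightly more tightly than the vehicle is guaranteed to. Lengths are measured in units of the worst-case turning radius, the path is fixed in advance with radius of curvature at least $1-\varepsilon$, and the vehicle starts on the path in a lane of half-width $h$, where $\sqrt\varepsilon\ll h\ll1$. We propose a boundary-layer sliding mode controller that uses no preview and contains a randomly initialized oscillator. With high probability, it stays in the lane for a distance $h^{-1}\exp((1-o(1))h^2/4\varepsilon)$ under all admissible disturbances. We prove that no controller without preview has a better exponent. In contrast, every deterministic controller without preview leaves the lane on some path of length $2h/\varepsilon$, as does every deterministic controller that knows the whole path and depends continuously on it.

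## 1. Introduction

Many motion planners return concatenations of line segments and arcs of the nominal minimum turning radius $R$ (Dubins, 1957). Under wheel slip or actuator error, the vehicle can only guarantee a larger radius $R_*$. The planned path is then slightly infeasible, and the feedback controller has no spare steering authority on the arcs.

Existing tracking guarantees exclude this situation. Balluchi et al. (1996) gave a sliding mode controller for feasible paths without disturbances, using only the lateral error, the heading error and the sign of the path curvature. Optimal and hybrid versions followed (Souères et al., 2000; Balluchi et al., 2001). Xue and Yong (2026), the starting point of this paper, extended the approach to multiplicative disturbances. They require a path radius of at least $2R_*-R$, and they leave open the analysis of the boundary layer that makes the input continuous. On the geometric side, Bereg and Kirkpatrick (2005) found the width above which every corridor has a curvature-bounded traversal, and Saldanha and Zühlke (2014) showed that curves with alternating half-turns govern the topology of spaces of bounded-curvature curves. Neither work concerns feedback. The value of preview for safety was quantified, mainly for linear systems, by Liu and Ozay (2023).

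Robust invariance arguments treat an unknown path as an opponent that reacts to the state of the vehicle. A planned path does not react. In online computation, this distinction is what makes randomization useful (Ben-David et al., 1994), and we show that it has an exponentially large effect here. Our design borrows two ideas: the thermostat of Nosé (1984) and Hoover (1985), which preserves a Gaussian density, and the use of densities in place of Lyapunov functions (Rantzer, 2001).

*Contributions.* Let $R_*=1$, let the path radius be at least $1-\varepsilon$, and let the lane half-width satisfy $\sqrt\varepsilon\ll h\ll 1$.

1. We give an explicit controller with continuous input and no preview. On any fixed path of length $L$, from a small initial error, it leaves the lane with probability at most $3hL\exp(-(1-o(1))h^2/4\varepsilon)$ (Theorems 1 and 2).
2. We show that the constant $1/4$ is optimal among all controllers without preview (Theorem 3).
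3. We show that deterministic controllers without preview are limited to the distance $2h/\varepsilon$, and that knowing the whole path does not help a continuous deterministic controller (Theorem 4).

## 2. Problem Formulation

*System Model.* We use the model of Xue and Yong (2026),
$$
\dot x=(1+d_1)v\cos\theta,\qquad \dot y=(1+d_1)v\sin\theta,\qquad \dot\theta=(1+d_2)\omega,\qquad |\omega|\le \frac vR, \tag{1}
$$
with constant $v>0$ and measurable disturbances $|d_i(t)|\le\bar d_i<1$. The worst-case turning radius is
$$
R_*=R\,\frac{1+\bar d_1}{1-\bar d_2},
$$
and **we take $R_*=1$ as the unit of length**. The curvature of the vehicle's trajectory is $u=(1+d_2)\omega/((1+d_1)v)$. Only two facts about it are needed:
$$
\omega=\pm v/R\ \Rightarrow\ \pm u\ge1,\qquad\qquad (d_1,d_2)\equiv(\bar d_1,-\bar d_2)\ \Rightarrow\ |u|\le1. \tag{2}
$$
We call the constant pair in (2) the *extreme disturbance*.

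*Path Tracking Objective.* Fix $\varepsilon\in(0,1/2)$ and put $r=1-\varepsilon$ and $k=1/r$.

**Assumption 1 (Admissible Paths).**

A) The path $\hat g:[0,L]\to\mathbb R^2$ is $C^1$ and parametrized by arc length. It has finitely many pieces, on each of which the curvature $\kappa$ is continuous and $\chi=\operatorname{sign}\kappa\in\{-1,0,1\}$ is constant.

B) $|\kappa|\le k$.

C) The path does not depend on the random choices of the controller.

No independence is assumed of the disturbances.

Let $\hat\theta$ and $\hat{\mathbf N}$ be the heading and the left normal of the path. The *station* $s$ and the errors $\tilde y,\tilde\theta$ are defined by
$$
(x,y)=\hat g(s)+\tilde y\,\hat{\mathbf N}(s),\qquad \theta=\hat\theta(s)+\tilde\theta .
$$
The station starts at $0$ and is continued along the motion, so the path may cross itself. We work in the region $|\tilde y|<r$, $|\tilde\theta|<\pi/2$, where $s$ is increasing and can replace time. With $p=\sin\tilde\theta$ and a prime for $d/ds$,
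$$
\tilde y'=\nu p,\qquad \tilde\theta'=\nu u-\kappa,\qquad p'=u(1-\kappa\tilde y)-\kappa\cos\tilde\theta,\qquad \nu:=\frac{1-\kappa\tilde y}{\cos\tilde\theta}. \tag{3}
$$
We write $\tilde e=(\tilde y,p)$. The vehicle *stays in the lane* if $|\tilde y|\le h$ and $|\tilde\theta|<\pi/2$ until it reaches $s=L$.

A controller may use memory and a random *seed*, and may be tailored to $h$, $\varepsilon$ and $L$. We only require that the resulting motion be a measurable function of the seed and the path. We distinguish three classes.

- A controller is *without preview* if, for given seed and disturbances, the motion up to any station $s$ depends only on $\hat g|_{[0,s]}$.
- It is *deterministic* if it has no seed.
- A deterministic controller is *continuous* if, under the extreme disturbance and on paths made of alternating arcs of radius $r$ on which it stays in the lane, $\tilde e(\cdot)$ depends continuously on the arc lengths in the uniform norm. Such a controller may use the whole path.

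**Problem 1.** Let $L^*(h,\varepsilon)$ be the supremum of the lengths $L$ for which some controller without preview, started with zero error, stays in the lane with probability at least $1/2$ for every admissible path and all disturbances.

1) Determine $L^*$ and design a controller that attains it.

2) Determine whether randomization is needed.

We solve both parts for narrow lanes, the first to leading order in the exponent.

## 3. Main Results

Fix a tuning parameter $\eta\in(0,1/10]$ and set
$$
c=\frac{1-\eta}{2},\qquad m=(1+\eta)\varepsilon,\qquad \Sigma=\frac mc,\qquad K=\frac{10}{\eta}.
$$
The controller contains an oscillator with state $\xi=(Y,Q)$, integrated with respect to the station:
$$
Y'=\Gamma Q-c\chi YQ,\qquad Q'=-\Gamma Y+c\chi\,(Y^2-\Sigma),\qquad \Gamma=\sqrt{1+c^2|\xi|^2}. \tag{4}
$$
The seed $\xi(0)$ is uniformly distributed on the disc $|\xi|\le\sqrt\varepsilon$. The sliding variable and the input are
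$$
\sigma=Q-\sin\tilde\theta-K\sqrt{Q^2+\varepsilon}\;(\tilde y-Y),\qquad \omega=\frac vR\operatorname{sat}\!\Big(\frac\sigma\varepsilon\Big), \tag{5}
$$
where $\operatorname{sat}$ clips its argument to $[-1,1]$, as in the usual boundary layer (Slotine and Li, 1991).

The terms of (4) that contain $\chi$ are the Nosé–Hoover thermostat terms, switched by the sign of the path curvature. The controller measures only $\tilde y$, $\tilde\theta$, $\chi$ and $s$, and it does not depend on $h$ or $L$. The proofs are in the Appendix.

### 3.1 Robust Invariance Around the Oscillator

We first show that the tracking error follows the oscillator, although the path is infeasible.

**Theorem 1 (Robust Invariance).** *There is $a_0>0$, depending only on $\eta$, with the following property. Let $\sqrt\varepsilon\le a\le a_0$ and let the path be admissible. Apply (5), or any other input allowed by (1) that equals $\operatorname{sign}(\sigma)v/R$ whenever $|\sigma|>\varepsilon$. If $|\tilde e(0)-\xi(0)|\le\eta a$ and $|\xi(s)|\le a$ on $[0,L]$, then, for all disturbances,*
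$$
|\tilde e(s)-\xi(s)|\le2\eta a\qquad\text{on }[0,L].
$$

### 3.2 Tracking over Exponentially Long Distances

A path that changes its turning direction in resonance with the oscillator makes $|\xi|$ grow. However, (4) preserves the same Gaussian density for every path, so no fixed path can resonate with more than a small fraction of the seeds.

**Theorem 2 (Randomized Tracking).** *Let $4\sqrt\varepsilon/\eta\le h\le a_0$. For every admissible path of length $L$ there is a set of seeds of probability at most*
$$
3hL\exp\Big(-(1-6\eta)\frac{h^2}{4\varepsilon}\Big) \tag{6}
$$
*outside of which the controller (4)–(5) gives $|\tilde e(s)|\le h$ on $[0,L]$, for all disturbances and all initial errors $|\tilde e(0)|\le\eta h/2$.*

**Remark 1.** The exceptional set depends only on the signal $\chi(\cdot)$. The guarantee therefore holds even for disturbances chosen with knowledge of the seed.

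### 3.3 Optimality of the Exponent

**Theorem 3 (Limit for All Controllers Without Preview).** *For every $\eta>0$ there is $h_0>0$ with the following property. Let $\sqrt\varepsilon\le h\le h_0$ and*
$$
L\ge\frac{40h}{\varepsilon}\exp\Big((1+\eta)\frac{h^2}{4\varepsilon}\Big). \tag{7}
$$
*For every controller without preview there is an admissible path of length $L$ on which the vehicle, started with zero error and under the extreme disturbance, stays in the lane with probability at most $1/e$.*

Put $\lambda=h^2/\varepsilon$. Where both apply, Theorems 2 and 3 give
$$
\tfrac16\,e^{(1-6\eta)\lambda/4}\le hL^*\le40\lambda\, e^{(1+\eta)\lambda/4}.
$$
Since $\eta$ is arbitrary, we obtain the answer to Problem 1.1.

**Corollary 1 (Optimal Tracking Distance).** *As $h\to0$ and $h^2/\varepsilon\to\infty$,*
$$
L^*(h,\varepsilon)=\frac1h\exp\Big((1+o(1))\frac{h^2}{4\varepsilon}\Big).
$$

### 3.4 Necessity of Randomization

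**Theorem 4 (Limit for Deterministic Controllers).** *There is an absolute constant $h_1>0$ with the following property. Let $\sqrt\varepsilon\le h\le h_1$ and $L\ge2h/\varepsilon$. Consider a deterministic controller that is either without preview or continuous. Then there is an admissible path of length $L$ on which the vehicle, started with zero error and under the extreme disturbance, leaves the lane.*

**Remark 2.** The order $h/\varepsilon$ is attained. Indeed, (4) gives $|\xi(s)|\le|\xi(0)|+ms$. By Theorem 1, for $h$ as in Theorem 2, the fixed seed $\xi(0)=0$ holds the lane for a distance $h/(2\varepsilon)$.

**Remark 3.** For controllers that know the whole path, continuity cannot be dropped from Theorem 4. Whenever (6) is less than one, such a controller can select a good seed. The obstruction is thus topological, like that of Brockett (1983) for continuous stabilization.

## 4. Application to Nominal Dubins Paths

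The comparison in this section is analytical, and no simulations are reported. Suppose that the planner uses the nominal radius $R$ with no margin. Then
$$
\varepsilon=1-\frac R{R_*}=\frac{\bar d_1+\bar d_2}{1+\bar d_1}.
$$
If $\varepsilon>0$, any path containing an arc of radius $R$ violates the curvature condition of Xue and Yong (2026), whereas Theorem 2 covers it for small $\varepsilon$.

Consider small disturbances and long paths, in the sense that $\sqrt\varepsilon L\to\infty$ and $\varepsilon\ln L\to0$. Inverting Corollary 1 and Theorem 4 gives the lane half-width needed on the worst path of length $L$.

| Controller | Half-width needed |
|---|---|
| Deterministic, without preview | at least $\min\{\varepsilon L/2,\ h_1\}$ |
| Deterministic and continuous, whole path known | at least $\min\{\varepsilon L/2,\ h_1\}$ |
| Best randomized, without preview, success probability $1/2$ | $(2+o(1))\sqrt{\varepsilon\ln(\sqrt\varepsilon L)}$ |

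The last line is attained by (4)–(5) as $\eta\to0$. For example, if $L=\varepsilon^{-2}$, the first two classes cannot hold even the fixed half-width $h_1$. The proposed controller holds a half-width of order $\sqrt{\varepsilon\ln(1/\varepsilon)}$ with probability tending to one.

## 5. Conclusions

We found the optimal exponent for the distance over which an uncertain Dubins vehicle without preview can hold a narrow lane around a slightly infeasible path. It is attained by a boundary-layer sliding mode controller whose only random element is the initial state of an oscillator. Deterministic controllers without preview, and continuous ones with full knowledge of the path, fall exponentially short.

The results are asymptotic, and we have not computed the thresholds $a_0,h_0,h_1$. The controller weaves deliberately and is not designed to converge to zero error on easy paths. The exponent for wide lanes remains open.

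## 6. Appendix

### 6.1 Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $\eta$, and $a$ is small in terms of $\eta$. We work on the maximal initial interval on which $|\tilde e-\xi|\le a$. It suffices to prove the bound there, since $2\eta a<a$. Put
$$
\zeta=\tilde y-Y,\qquad q=\sqrt{Q^2+\varepsilon},\qquad \rho=\max\{|\sigma|-\varepsilon,0\},\qquad j=\operatorname{sign}\sigma,
$$
with $j=1$ if $\sigma=0$. Then $\zeta,q,\rho=O(a)$, $|\tilde y|\le2a$ and $\varepsilon\le aq$. Moreover,
$$
p-Q=-\sigma-Kq\zeta=-j\rho+O(aq). \tag{8}
$$

*Step 1: Coordinates for a full turn in direction $j$.* With $\Omega=\Gamma-c\chi Y$, equation (4) reads
$$
\xi'=\Omega\,(Q,-Y)-(0,m\chi).
$$
Define
$$
\Omega_j=\Gamma-cjY,\qquad Y_j=Y-\frac{jcQ^2}{\Omega_j}=\frac{\Gamma Y-jc|\xi|^2}{\Omega_j},\qquad Q_j=\frac Q{\Omega_j}.
$$
The vector field $\Omega_j(Q,-Y)$ preserves $|\xi|$ and $\Gamma$. Differentiating along it and using $\Gamma^2-c^2|\xi|^2=1$ gives
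$$
Y_j'=Q_j,\qquad Q_j'=-Y_j\qquad\text{along }\ \xi'=\Omega_j(Q,-Y). \tag{9}
$$
Next, set
$$
b=\tilde y-j(1-\cos\tilde\theta),\qquad z=b-Y_j-\tfrac12j\eta\varepsilon,\qquad w=p-Q_j,\qquad E=z^2+w^2 .
$$
By (8), $w=-j\rho+O(aq)$. Also $z=\zeta-jB$, where, by (8) and $\frac12-c=\frac\eta2$,
$$
B=1-\cos\tilde\theta-\frac{cQ^2}{\Omega_j}+\frac{\eta\varepsilon}2=\frac\eta2q^2+O(q\rho+\rho^2+aq^2).
$$
Hence $E=\zeta^2+\rho^2-j\eta\zeta q^2+O(aq\rho+a\rho^2+a^2q^2)$. Since $aq\rho\le\sqrt a\,(\rho^2+aq^2)$,
$$
E=\zeta^2+\rho^2-j\eta\zeta q^2+O(\sqrt a)\,(\rho^2+aq^2). \tag{10}
$$

*Step 2: Three derivative estimates.* By (3) and (8),
$$
\zeta'=-\nu j\rho-\nu Kq\zeta+\big[(\nu-\Omega)Q-\nu(\sigma-j\rho)\big].
$$
We have $|\nu-\Omega|\le\frac52a+O(a^2)$ and $|\sigma-j\rho|\le\varepsilon\le aq$. The bracket is therefore at most $4\nu aq$ in magnitude. If $|\zeta|\ge\eta a/2$, then $K|\zeta|\ge5a$, so
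$$
\zeta\zeta'\le-\nu j\zeta\rho\qquad\text{if }|\zeta|\ge\eta a/2. \tag{11}
$$

For the other two estimates, suppose that $\rho>0$. Then $j$ is locally constant and $ju\ge1$ by (2). Put
$$
\mu=ju-1\ge0,\qquad \tau=k-j\kappa\ge0,\qquad S=\varepsilon+\mu+\tau .
$$
Equation (3) gives the exact identities
$$
b'=p\,(k-\tau-\mu\nu),\qquad jp'=-jb+\mu(1-\kappa\tilde y)+(\tau-k+1)(1+jb).
$$
Since $k-1=\varepsilon+O(\varepsilon^2)$ and $p=O(q+\rho)$,
$$
b'=p+O((q+\rho)S),\qquad jp'=-jb+\mu+\tau-\varepsilon+O(aS). \tag{12}
$$
In particular $jp'\ge-j\tilde y-O(a^2)$. Also $Q'=-Y+O(a^2)$, and $(q\zeta)'=O(a^2)$ because $|q'|\le|Q'|$ and $\zeta'=O(a)$. Thus $\rho'=j\sigma'$ satisfies
$$
\rho'\le j\zeta+O(a^2)\qquad\text{if }\rho>0. \tag{13}
$$

If $\chi\ne j$, then $\tau\ge1$. Hence $|\chi-j|\le2\tau$ in all cases, and
$$
\xi'=\Omega_j(Q,-Y)+\big(O(aq\tau),\ -jm+O(a^2\tau)\big).
$$
The partial derivatives of the new coordinates satisfy
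$$
\partial_YY_j=O(1),\qquad \partial_QY_j=O(q),\qquad \partial_YQ_j=O(a),\qquad \partial_QQ_j=1+O(a).
$$
So (9) yields $Y_j'=Q_j+O(qS)$ and $Q_j'=-Y_j-jm+O(aS)$. Combining these with (12),
$$
z'=w+O((q+\rho)S),\qquad w'=-z+j\Lambda,
$$
where
$$
\Lambda=\mu+\tau+\tfrac12\eta\varepsilon+O(aS)\ge\tfrac14\eta S .
$$
Since $z=O(a)$, we get $E'=2\Lambda\,(-\rho+O(aq+a\rho))$. Therefore, for some $C_1=C_1(\eta)>0$,
$$
E'\le0\qquad\text{if }\rho\ge C_1aq. \tag{14}
$$

*Step 3: A Lyapunov function.* Let
$$
V=\min\big\{\max\{E,\zeta^2\},\ \zeta^2+2\rho^2\big\}.
$$
This function of the state is locally Lipschitz, because it equals $\zeta^2$ on the layer $|\sigma|\le\varepsilon$, inside which $j$ changes. By (8) and (10),
$$
V=|\tilde e-\xi|^2+O(a^{5/2}). \tag{15}
$$
At almost every $s$, the derivative of $V$ equals that of any of its three branches with which it coincides. We claim that $V'\le0$ almost everywhere on $\{V\ge\eta^2a^2\}$. On this set $\rho\ge\eta a/2$ or $|\zeta|\ge\eta a/2$, so four cases suffice.

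*Case 1: $\rho=0$.* Then $V=\zeta^2$, and (11) applies.

*Case 2: $\rho\ge\eta a/2$.* By (10), $V=E$. Since $aq=O(a^2)$, (14) applies.

*Case 3: $\rho>0$ and $j\zeta\ge\eta a/2$.* By (10),
$$
E\le\zeta^2+\tfrac32\rho^2-\tfrac14\eta^2aq^2,
$$
so $V=\max\{E,\zeta^2\}$. If $V=\zeta^2$, use (11). Otherwise $E>\zeta^2$, which forces $\rho^2\ge\eta^2aq^2/6$. For small $a$ this implies $\rho\ge C_1aq$, and (14) applies.

*Case 4: $\rho>0$ and $j\zeta\le-\eta a/2$.* By (10),
$$
E\ge\zeta^2+\tfrac12\rho^2+\tfrac14\eta^2aq^2,
$$
so $V=\min\{E,\zeta^2+2\rho^2\}$. If $V=E$, then again $\rho^2\ge\eta^2aq^2/6$, and (14) applies. Otherwise (11) and (13) give
$$
V'\le\rho\,\big(2\nu|\zeta|-4|\zeta|+O(a^2)\big)\le0 .
$$

This proves the claim. By (15), $V(0)\le2\eta^2a^2$. Hence $V\le2\eta^2a^2$ throughout, and (15) gives $|\tilde e-\xi|\le2\eta a$. ∎

### 6.2 Proof of Theorem 2

Let $f$ be the vector field (4), and let $G(\xi)=(2\pi\Sigma)^{-1}e^{-|\xi|^2/2\Sigma}$. For each value of $\chi$,
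$$
\operatorname{div}f=-c\chi Q,\qquad \xi\cdot f=-m\chi Q .
$$
The second identity shows that $|\xi|$ changes at rate at most $m$, so the flow is global. Since $m=c\Sigma$, the two identities give $\operatorname{div}(Gf)=0$. By Liouville's theorem, the flow preserves the density $G$ for every fixed signal $\chi(\cdot)$. This is where Assumption 1-C is used.

The seed has density $1/(\pi\varepsilon)$ on its disc. Since $\Sigma\ge2\varepsilon$, this density is at most $(2e^{1/4}\Sigma/\varepsilon)\,G$. By invariance, the same bound holds for the density of $\xi(s)$ at every $s$.

Put $a=h/(1+2\eta)$, and call a seed bad if $\max_{[0,L]}|\xi|>a$. For $0<\Delta<a-\sqrt\varepsilon$, a bad trajectory spends a length at least $\Delta/m$ in the annulus $a-\Delta\le|\xi|\le a$. Hence
$$
\mathbb P(\text{bad})\le\frac m\Delta\int_0^L\mathbb P\big(a-\Delta\le|\xi(s)|\le a\big)\,ds .
$$
Letting $\Delta\to0$ gives
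$$
\mathbb P(\text{bad})\le mL\cdot\frac{2e^{1/4}\Sigma}{\varepsilon}\cdot\frac a\Sigma e^{-a^2/2\Sigma}\le3hL\,e^{-a^2/2\Sigma}.
$$
The exponent satisfies
$$
\frac{a^2}{2\Sigma}=\frac{h^2}{4\varepsilon}\cdot\frac{1-\eta}{(1+\eta)(1+2\eta)^2}\ge(1-6\eta)\frac{h^2}{4\varepsilon},
$$
which proves (6).

For any other seed, $|\tilde e(0)-\xi(0)|\le\frac34\eta h\le\eta a$. Theorem 1 then gives $|\tilde e|\le(1+2\eta)a=h$ on $[0,L]$. ∎

### 6.3 A Geometric Lemma

From here on, the disturbance is extreme, so $|u|\le1$, and the initial error is zero. Constants in $O(\cdot)$ are absolute. We fix $\delta\in(0,1/10]$ and assume that $\varepsilon\le h^2$ and $h\le\delta^2$, with $h$ sufficiently small.

A *slalom* consists of arcs of radius $r$ with alternating directions $j_i=\pm1$, where arc $i$ has angle $\pi+\varphi_i$ and $|\varphi_i|\le\delta$. Let arc $i$ have center $o_i$ and run from $X_{i-1}$ to $X_i$. Put $\mathbf n_i=(o_i-X_{i-1})/r$, and let $\mathbf n_i^\perp$ be its rotation by $j_i\pi/2$. Then
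$$
X_i=o_i+r(\mathbf n_i\cos\varphi_i+\mathbf n_i^\perp\sin\varphi_i).
$$
Let $s_i$ be the station a quarter turn into arc $i$. Let $\mathcal A_i$ be the event that the vehicle is in the lane up to station $s_i+\pi r/4$.

Write $P,\mathbf T,\mathbf N$ for the position, tangent and left normal of the vehicle. The centers of its two tightest turning circles are $W^{\pm1}=P\pm\mathbf N$. On $\mathcal A_i$, let $W_i$ be the value of $W^{j_i}$ at station $s_i$, and define $\alpha_i,\beta_i,Z_i$ by
$$
W_i=o_i+\alpha_i\mathbf n_i+\beta_i\mathbf n_i^\perp,\qquad Z_i=1-|W_i-X_i|,\qquad Z_0=0 .
$$
For a controller without preview, $\mathcal A_i$, $\beta_i$ and $Z_{i-1}$ are determined by the seed and $\varphi_1,\dots,\varphi_{i-1}$, because $3\pi/4<\pi-\delta$.

**Lemma 1.** *There is an absolute constant $C$ such that, for every motion and on $\mathcal A_i$,*
$$
|\beta_i|\le Ch,\qquad -Ch\le Z_{i-1}\le h, \tag{16}
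$$
*and*
$$
Z_i\ge\hat Z_i:=Z_{i-1}+2\varepsilon+\beta_i\varphi_i-(1+C\delta)\beta_i^2-\tfrac12(Z_{i-1}+C\delta h)\varphi_i^2 . \tag{17}
$$

*Proof.* Dots denote derivatives with respect to the arc length of the vehicle.

*Step 1: Heading error.* In the lane, $\dot{\tilde y}=\sin\tilde\theta$ and $|\dot{\tilde\theta}|\le3$. Since the last zero of $\tilde\theta$, the error $\tilde y$ has been monotone and has changed by at most $2h$. Hence $1-\cos\tilde\theta\le6h$.

For $|s-s_i|\le\pi r/4$, equation (3) now gives
$$
j_ip'\le1+kh-k(1-6h)\le8h .
$$
Suppose that $j_ip(s_i)\ge16h$. Then $j_ip\ge8h$ on $[s_i-\pi r/4,s_i]$. As $\nu\ge1/2$, the error $\tilde y$ changes there by at least $\pi rh>2h$, which is impossible. The interval $[s_i,s_i+\pi r/4]$ excludes $j_ip(s_i)\le-16h$ in the same way.

In the frame of the path, $W_i-o_i$ has components $-j_ip$ and $\tilde y+j_i(\cos\tilde\theta-r)$. Thus $\alpha_i,\beta_i=O(h)$ and $Z_i=O(h)$. Since $\mathcal A_i\subseteq\mathcal A_{i-1}$, also $Z_{i-1}=O(h)$.

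*Step 2: Passing an inflection point.* Let $i\ge2$, $X=X_{i-1}$ and $D=\frac12|P-X|^2$, and consider the motion between $s_{i-1}$ and $s_i$. Let $r\psi$ be the signed path length from $X$ to the current station, so that $-\frac\pi2-\delta\le\psi\le\frac\pi2$. By Step 1,
$$
\dot D=\mathbf T\cdot(P-X)=r\sin\psi+O(\sqrt h),
$$
which has the sign of $\psi$ when $|\psi|\ge1/2$. When $|\psi|\le1/2$, we have $|P-X|<1$, and so
$$
\ddot D=1+u\,\mathbf N\cdot(P-X)>0 .
$$
Thus $\dot D$ changes sign exactly once, at the closest approach to $X$. There $|P-X|\le h$.

For $j=\pm1$ we have $\dot W^j=(1-ju)\mathbf T$, so the derivative of $\frac12|W^j-X|^2$ is $(1-ju)\dot D$. Since $1-ju\ge0$, both distances $|W^j-X|$ are smallest at the closest approach. At that moment each is at least $1-h$, and their sum is at least $|W^1-W^{-1}|=2$. Consequently
$$
Z_{i-1}\le h,\qquad |W_i-X_{i-1}|\ge1+Z_{i-1}. \tag{18}
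$$
For $i=1$, the closest approach is the start, where both distances equal one, so (18) holds as well. This proves (16).

*Step 3: One arc.* We drop the index on $\alpha,\beta,\varphi$. Since $|W_i-X_{i-1}|^2=(r+\alpha)^2+\beta^2$, (18) implies
$$
\alpha\ge Z_{i-1}+\varepsilon-\tfrac12(1+O(h))\beta^2 .
$$
Put $\bar\alpha=\alpha\cos\varphi+\beta\sin\varphi$ and $\bar\beta=\beta\cos\varphi-\alpha\sin\varphi$. Then $|W_i-X_i|^2=(r-\bar\alpha)^2+\bar\beta^2$, so
$$
Z_i\ge\varepsilon+\alpha\cos\varphi+\beta\sin\varphi-\tfrac12(1+O(h))\bar\beta^2 .
$$
Insert the bound on $\alpha$ and use
$$
\begin{aligned}
\bar\beta^2&\le\beta^2+O(\sqrt h)(\beta^2+h\varphi^2),\\
\beta\sin\varphi&=\beta\varphi+O(\delta h\varphi^2),\\
(Z_{i-1}+\varepsilon)\cos\varphi&=Z_{i-1}+\varepsilon-\tfrac12Z_{i-1}\varphi^2+O(\delta h\varphi^2).
\end{aligned}
$$
Since $\sqrt h\le\delta$, this gives (17). ∎

### 6.4 Proof of Theorem 3

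Following the averaging principle of Yao (1977), we use a random slalom that is independent of the seed. We choose $\delta$ small in terms of $\eta$, and then $h$ small in terms of $\delta$. Put
$$
\lambda=\frac{h^2}\varepsilon\ge1,\qquad N=\Big\lceil\frac{2h}\varepsilon\Big\rceil\le\frac{3h}\varepsilon,\qquad \gamma=1+2C\delta,\qquad t_i=\frac{\delta h}\varepsilon+\gamma i .
$$
Let $\varphi_1,\dots,\varphi_N$ be independent, where $\varphi_i$ is a centered Gaussian of variance $2\gamma/t_i$ conditioned on $|\varphi_i|\le\delta$. Let $\mathcal F_i$ be generated by the seed and $\varphi_1,\dots,\varphi_i$.

*Step 1: One arc.* On $\mathcal A_i$, put $\bar Z=Z_{i-1}+C\delta h=O(h)$. On $[-\delta,\delta]$, the density of $\varphi_i$ is at least the unconditioned Gaussian density. Completing the square gives
$$
\mathbb E\Big[e^{t_i(\beta_i\varphi_i-\bar Z\varphi_i^2/2)}\,\Big|\,\mathcal F_{i-1}\Big]\ge\frac{\Pi}{\sqrt{1+2\gamma\bar Z}}\exp\Big(\frac{\gamma t_i\beta_i^2}{1+2\gamma\bar Z}\Big).
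$$
Here $\Pi$ is the mass of $[-\delta,\delta]$ under a Gaussian with mean $O(h)$ and variance $O(1/t_i)=O(h/\delta)$. For small $h$,
$$
\Pi\ge e^{-\delta h},\qquad \frac{\gamma}{1+2\gamma\bar Z}\ge1+C\delta,\qquad \frac1{\sqrt{1+2\gamma\bar Z}}\ge e^{-\gamma\bar Z}.
$$
The second inequality cancels the term in $\beta_i^2$ in (17), whatever $\beta_i$ the controller produces. Using $t_i-\gamma=t_{i-1}$ and $t_i\ge i$, we obtain, for an absolute constant $C_2$,
$$
\mathbb E\big[e^{t_i\hat Z_i}\mid\mathcal F_{i-1}\big]\ge\exp\big(t_{i-1}Z_{i-1}+2\varepsilon i-C_2\delta h\big)\qquad\text{on }\mathcal A_i. \tag{19}
$$

*Step 2: One block of $N$ arcs.* Condition on $\mathcal F_0$ and suppose that $\mathcal A_1$ holds. Define
$$
H_i=\varepsilon i^2-C_2\delta hi,\qquad M_i=\mathbb E\big[e^{t_iZ_i-H_i}\mathbf 1_{\mathcal A_{i+1}}\big].
$$
By (16) and (17), $\hat Z_i\le(1+O(\delta))h$ on $\mathcal A_i$. Hence, for $1\le i\le N$,
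$$
t_i\hat Z_i-H_i\le ih-\varepsilon i^2+O(\delta\lambda)\le\frac\lambda4+O(\delta\lambda).
$$
We apply (19), split $\mathcal A_i$ into $\mathcal A_{i+1}$ and the rest, and use $\hat Z_i\le Z_i$ on $\mathcal A_{i+1}$:
$$
M_{i-1}\le\mathbb E\big[e^{t_i\hat Z_i-H_i}\mathbf 1_{\mathcal A_i}\big]\le M_i+e^{\lambda/4+O(\delta\lambda)}\,\mathbb P(\mathcal A_i\setminus\mathcal A_{i+1}). \tag{20}
$$
By (16), $M_0\ge e^{-C\delta\lambda}$ and
$$
M_N\le e^{Nh-\varepsilon N^2+O(\delta\lambda)}\le e^{-2\lambda+O(\delta\lambda)}.
$$
For small $\delta$, this gives $M_N\le M_0/2$. Summing (20) over $i$, and taking $\delta$ small in terms of $\eta$, yields
$$
\mathbb P(\mathcal A_1\setminus\mathcal A_{N+1})\ge\pi_0:=\tfrac12e^{-(1+\eta)\lambda/4}.
$$

*Step 3: Repetition.* Continue the slalom with independent copies of the block, and truncate it at length $L$. Step 2 used only (16) at the start of the block. It therefore applies to every block, conditionally on the past and on survival so far.

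After $J=\lceil1/\pi_0\rceil$ blocks, the survival probability is at most $(1-\pi_0)^J\le1/e$. Each arc is shorter than $4$, so these blocks and the next arc have total length at most $4(JN+1)$, which is at most $L$ by (7). By Fubini's theorem, some fixed slalom has survival probability at most $1/e$ over the seed. ∎

### 6.5 Proof of Theorem 4

Fix $\delta\le1/10$ with $C\delta\le1$, and let $N=\lfloor h/2\varepsilon\rfloor+1$. For $\varphi\in[-\delta,\delta]^N$, consider the slalom with these first $N$ angles, continued by half circles and truncated at length $L$. Since $h/\varepsilon\ge1/h$ is large, $(N+1)(\pi+\delta)\le2h/\varepsilon$, so this path contains $N+1$ complete arcs.

Suppose that the vehicle stays in the lane on all these paths. Then every $\beta_i(\varphi)$ with $i\le N$ is defined, and $3|\beta_i|\le3Ch\le\delta$. We claim that the equations
$$
\varphi_i=3\beta_i(\varphi),\qquad i=1,\dots,N,
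$$
have a solution. Without preview, $\beta_i$ depends only on the earlier angles, and the equations can be solved successively. For a continuous controller, $\varphi\mapsto3\beta(\varphi)$ is a continuous map of the cube into itself, and Brouwer's fixed point theorem applies.

On the corresponding path, (16) and (17) give
$$
Z_i\ge Z_{i-1}+2\varepsilon+(3-2-9h)\beta_i^2\ge Z_{i-1}+2\varepsilon .
$$
Thus $Z_N\ge2\varepsilon N>h$, which contradicts (16) on $\mathcal A_{N+1}$. ∎

## References

Balluchi, A., Bicchi, A., Balestrino, A., and Casalino, G. (1996). Path tracking control for Dubin's cars. *IEEE International Conference on Robotics and Automation*.

Balluchi, A., Souères, P., and Bicchi, A. (2001). Hybrid feedback control for path tracking by a bounded-curvature vehicle. *Hybrid Systems: Computation and Control*.

Ben-David, S., Borodin, A., Karp, R., Tardos, G., and Wigderson, A. (1994). On the power of randomization in on-line algorithms. *Algorithmica*, 11.

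Bereg, S. and Kirkpatrick, D. (2005). Curvature-bounded traversals of narrow corridors. *Symposium on Computational Geometry*.

Brockett, R.W. (1983). Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*. Birkhäuser.

Dubins, L.E. (1957). On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *American Journal of Mathematics*, 79.

Hoover, W.G. (1985). Canonical dynamics: Equilibrium phase-space distributions. *Physical Review A*, 31.

Liu, Z. and Ozay, N. (2023). Quantifying the value of preview information for safety control. arXiv:2303.10660.

Nosé, S. (1984). A unified formulation of the constant temperature molecular dynamics methods. *Journal of Chemical Physics*, 81.

Rantzer, A. (2001). A dual to Lyapunov's stability theorem. *Systems & Control Letters*, 42.

Saldanha, N.C. and Zühlke, P. (2014). Homotopy type of spaces of curves with constrained curvature on flat surfaces. arXiv:1410.8590.

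Slotine, J.-J.E. and Li, W. (1991). *Applied Nonlinear Control*. Prentice Hall.

Souères, P., Balluchi, A., and Bicchi, A. (2000). Optimal feedback control for route tracking with a bounded-curvature vehicle. *IEEE International Conference on Robotics and Automation*.

Xue, X. and Yong, S.Z. (2026). Robust tracking of curvature-constrained paths for uncertain Dubins systems. arXiv:2605.26043.

Yao, A.C.-C. (1977). Probabilistic computations: Toward a unified measure of complexity. *IEEE Symposium on Foundations of Computer Science*.
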